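# Exploiting Gaussian Concentration to Obtain Dimension-Free Trust Regions for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the trust region theorem of Zimmer and Weng (2019) for deterministic policies learned with Gaussian exploration. Its error bound is proportional to $\delta+m\sigma$, where $\delta$ is the radius of the region, $\sigma$ the noise level and $m$ the action dimension. We compute the exact worst case, which shows that a horizon factor is missing and that $\delta+\sigma\sqrt m$ is unavoidable around the mean of the exploratory policy. We then remove this barrier by centering the region at the mean shifted by one Gaussian sample. Under the original assumptions, $m$ is replaced by $1$. With a Lipschitz advantage function, the error becomes $O((\delta+\sigma)^2)$, still independently of $m$. The leading constants are optimal. As a consequence, the shifted deterministic policy matches the return of the exploratory one up to $O(\sigma^2)$ in expectation, whereas the known bound for the mean policy is $O(\sigma\sqrt m)$.

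## 1 Introduction

Many methods for continuous control explore with a Gaussian policy and eventually output a deterministic one [Silver et al., 2014; Montenegro et al., 2024]. Each update relies on a surrogate objective computed on the states visited during exploration. A trust region bound tells us how far this surrogate can be from the true return.

For stochastic policies, such bounds go back to Kakade and Langford [2002] and Schulman et al. [2015], and they are still being refined [Achiam et al., 2017; Li et al., 2025]. They use a divergence between action distributions, which cannot be small between a Gaussian policy and a deterministic one. Zimmer and Weng [2019] used Lipschitz continuity of the transitions instead, in order to justify their algorithm PeNFAC. Their result has three limitations: 1) it degrades with the action dimension $m$, 2) it is only of first order, and 3) it does not vanish when the update does.

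Later work addresses parts of this problem. Saleh et al. [2022] obtained a second-order Wasserstein penalty under a stability assumption, for a method that does not use the states of a noisy policy. Lobel and Parr [2024] found the exact cost of a uniform perturbation of the transitions. Montenegro et al. [2024] showed that replacing a Gaussian policy by its mean changes the return by $O(\sigma\sqrt m)$, and that this order is tight. Na and Lee [2026] proved a bound of the same order for value functions. To our knowledge, $\sigma\sqrt m$ is the best available price of exploration in this setting.

In this work, we show that this price comes from the choice of the center. A Lipschitz function can differ from its Gaussian average by $\sigma\sqrt m$ at the mean, but it differs by only $O(\sigma)$ at a typical sample. We therefore draw one noise vector and add it to the action in every state. Perturbations that stay fixed over an episode are well known as an exploration device [Rückstieß et al., 2008; Sehnke et al., 2010], and the Gaussian inequalities we use are classical. Our contribution is the resulting trust region theory for data collected with ordinary, independent action noise.

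We first determine the exact worst case around the mean. Then we prove dimension-free bounds of first and second order around the shifted policy. We deduce an improvement guarantee whose penalty vanishes with the update. Finally, we give matching lower bounds.

## 2 Background

We consider an MDP with a standard Borel state space $\mathcal S$, actions in $\mathbb R^m$, transitions $T$, a bounded measurable reward $R$, an initial distribution $T_0$ and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The return, value and advantage of a policy $\pi$ are $J(\pi)$, $V^\pi$ and $A^\pi$. Its discounted state distribution $d^\pi_\gamma$ has mass $H$, and $\rho^\pi=d^\pi_\gamma/H$. The norm $\|\cdot\|$ is Euclidean, $\|\mu\|_{2,\infty}=\sup_s\|\mu(s)\|$, and $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure.

Throughout, $\mu$ is a deterministic policy and $\pi(\cdot|s)=\mathcal N(\mu(s),\sigma^2I)$ with $\sigma>0$. For a deterministic policy $\tilde\mu$, the performance difference identity [Kakade and Langford, 2002] gives
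$$J(\tilde\mu)=J(\pi)+\mathrm{Sur}(\tilde\mu)+\mathrm{Err}(\tilde\mu),\tag{1}$$
where
$$\mathrm{Sur}(\tilde\mu)=\int A^\pi(s,\tilde\mu(s))\,d^\pi_\gamma(ds),\qquad \mathrm{Err}(\tilde\mu)=\int A^\pi(s,\tilde\mu(s))\,(d^{\tilde\mu}_\gamma-d^\pi_\gamma)(ds).$$
The error over the trust region of center $c$ and radius $\delta$ is
$$\mathrm{Err}_\delta(c)=\sup\{|\mathrm{Err}(\tilde\mu)|:\|\tilde\mu-c\|_{2,\infty}\le\delta\}.$$

We use two forms of Lipschitz continuity, each required for all states and actions.

- **(D)** $T$ has a jointly measurable density with respect to a probability measure $\nu$, and $|T(s'|s,a)-T(s'|s,a')|\le L\|a-a'\|$.
- **(V)** $\|T(\cdot|s,a)-T(\cdot|s,a')\|_1\le L\|a-a'\|$.

Condition (D) is the assumption of Zimmer and Weng, whose proof takes $\mathcal S$ of volume at most one. It implies (V).

Let $\epsilon=\sup_{s,a}|A^\pi(s,a)|$. Statements involving $K$ also assume that every $A^\pi(s,\cdot)$ is $K$-Lipschitz. If $R$ is $L_R$-Lipschitz in the action, (V) allows $K=L_R+\gamma LH\sup|R|$.

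Finally, $Z\sim\mathcal N(0,I_m)$, $N\sim\mathcal N(0,1)$, and
$$\Lambda=\gamma LH^2,\qquad c_0=\mathbb E|N|=\frac{2}{\sqrt{2\pi}},\qquad \kappa_m=\frac{\mathbb E\|Z\|}{c_0}\in\Big[\sqrt m,\frac{\sqrt m}{c_0}\Big].$$

## 3 Discussion of the Bound at the Mean

Theorem 5.2 of Zimmer and Weng [2019] states that, under (D),
$$\mathrm{Err}_\delta(\mu)\le\epsilon LH\max_{t>0}\,(\delta+c_0m\sigma)^t.\tag{2}$$
We start by computing the left-hand side in the worst case. The upper bound is the coupling argument of Schulman et al. [2015], left unlinearized as in Lobel and Parr [2024].

**Theorem 3.1.** *Let $X=\|\delta e_1-\sigma Z\|$, $w=\mathbb EX$ and $\eta=\mathbb E\min\{1,LX/2\}$. Under (V),*
$$\mathrm{Err}_\delta(\mu)\le 2\min\{\epsilon,Kw\}\,\frac{\gamma H^2\eta}{1+\gamma H\eta}.$$
*For all values of the parameters, the bound with $\epsilon$ is attained, and the bound with $Kw$ is approached, by MDPs on $[0,1]$ that satisfy (D).*

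The proof is in Appendix A.2. The theorem has two consequences.

First, (2) is false as stated. For $m=1$, $\delta=0$, $\sigma=0.01$, $L=1$ and $\gamma=0.9$, its right-hand side is below $0.08\epsilon$, while the worst error exceeds $0.69\epsilon$. Its proof replaces a difference of products by a product of differences. The inequality becomes true after multiplication by $\gamma H$.

Second, $\max\{\delta,\sigma\mathbb E\|Z\|\}\le w\le\sqrt{\delta^2+m\sigma^2}$. For small $L$, the worst errors are asymptotic to $\Lambda\epsilon w$ and $\Lambda Kw^2$. No analysis can therefore remove the dimension while the region is centered at $\mu$.

## 4 Extension to Shifted Trust Regions

### 4.1 Dimension-Free Trust Region for Deterministic Policies

For $z\in\mathbb R^m$, let $\mu_z(s)=\mu(s)+\sigma z$. This policy is deterministic and stationary. The exploratory policy $\pi$ and the surrogate are unchanged. Our main result is the following.

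**Theorem 4.1.** *Assume (D).*

*(a) There is a $1$-Lipschitz function $\xi\ge0$ with $\mathbb E\xi(Z)\le c_0$ such that, for every $z$ and every deterministic policy $\tilde\mu$,*
$$|\mathrm{Err}(\tilde\mu)|\le\Lambda\epsilon\Big(\int\|\tilde\mu(s)-\mu_z(s)\|\,\rho^\pi(ds)+\sigma\xi(z)\Big).\tag{3}$$
*With probability at least $1-\beta$, $\xi(Z)\le c_0+\sqrt{2\ln(1/\beta)}$. Moreover,*
$$\mathbb E\,\mathrm{Err}_\delta(\mu_Z)\le\Lambda\epsilon\,(\delta+c_0\sigma).\tag{4}$$

*(b) Let $u^2=\mathbb E(\delta+\sigma|N|)^2$ and $x=\gamma LHu$. Then*
$$\mathbb E\,\mathrm{Err}_\delta(\mu_Z)\le KHu\,\min\Big\{x+\sqrt3x^2,\ 1+4\sqrt{\ln(2+2x)}\Big\}\le4\Lambda K(\delta+\sigma)^2.\tag{5}$$

The proof is in Appendix A.3. It goes through measurable majorants, so the expectations may be read as outer expectations.

Inequality (3) contains the corrected form of (2), because $\xi(0)\le\mathbb E\|Z\|\le c_0m$. It also measures the update on the visited states, as PeNFAC does. At a random center, (4) is the corrected form of (2) with $m$ replaced by $1$.

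In both parts, the supremum is inside the expectation, so the update may be chosen after seeing $Z$. This is the difficulty in part (b). The advantage $A^\pi(s,\mu_Z(s))$ is of order $K\sigma$ at each fixed state, but it can reach $K\sigma\sqrt m$ at some states, and the new policy may steer toward them. We control this effect with a self-bounding inequality for the new state distribution.

Under the weaker condition (V), the shift still saves a factor $\sqrt m$ in the $\sigma^2$ term of Theorem 3.1.

**Theorem 4.2.** *Under (V), $\ \mathbb E\,\mathrm{Err}_\delta(\mu_Z)\le5\Lambda K(\delta+\sigma)(\delta+\sigma\sqrt m)$.*

The proof is in Appendix A.5.

### 4.2 Practical Consequences

The shift can be implemented by adding $\sigma Z$ to the output of the actor. We now compare the return of the resulting policy with that of $\pi$.

**Theorem 4.3.** *With $\kappa=1$ under (D) and $\kappa=\kappa_m$ under (V),*
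$$|\mathbb EJ(\mu_Z)-J(\pi)|\le\kappa\Lambda K\sigma^2.\tag{6}$$

The proof is in Appendix A.4. No differentiability is assumed. By comparison, $|J(\mu)-J(\pi)|$ can be of order $KH\sigma\sqrt m$.

Montenegro et al. [2024] assume instead that $\log T(s'|s,\cdot)$ is $L$-Lipschitz. Appendix A.4 shows that in this case too (6) holds with $\kappa=1$, and (4) holds with $1/c_0$ in place of $c_0$.

We can also remove the part of the penalty that does not vanish with the update. Let $\Phi(\mu)=\mathbb EJ(\mu+\sigma Z)$.

**Theorem 4.4.** *Under (D), for every measurable $\Delta:\mathcal S\to\mathbb R^m$ with $\|\Delta\|_{2,\infty}\le\delta$,*
$$\Phi(\mu+\Delta)-\Phi(\mu)\ge\mathbb E\,\mathrm{Sur}(\mu_Z+\Delta)-\Lambda K\delta\,(\delta+2c_0\sigma+\gamma LH\sigma^2).$$

The proof is in Appendix A.5. The first term on the right is the usual surrogate of the Gaussian policy with mean $\mu+\Delta$. Both terms vanish for $\Delta=0$ and $\delta=0$. Suppose that each update makes the right-hand side nonnegative and that $Z$ is drawn independently of training. Then the expected return of the deployed deterministic policy never decreases.

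## 5 Optimality

We answer three questions: 1) Can the constants or the remaining powers of $m$ be lowered? 2) Would a carefully chosen center do better than a random one? 3) Is the logarithm in (5) needed?

**Theorem 5.1.** *In (i)–(iii), fix any $m,\gamma,\delta,\sigma,\epsilon,K$.*

*(i) None of (4), the first bound in (5), and the two cases of (6) stays valid for all $L$ after multiplication by a constant smaller than $1$.*

*(ii) For small enough $L$, there is an MDP satisfying (V) with $\mathbb E\,\mathrm{Err}_\delta(\mu_Z)\ge\frac34\Lambda K(\delta+\sigma)(\delta+\sigma\sqrt m)$. There is another with $\mathbb E\,\mathrm{Err}_\delta(\mu_Z)\ge\frac34\Lambda\epsilon(\delta+\sigma\sqrt m)$.*

*(iii) If $\delta>0$ and $LH(\delta+\sigma)\le1$, there is an MDP satisfying (D) in which $\mathrm{Err}_\delta(c)\ge\Lambda\epsilon(\delta+\sigma)/40$ for every deterministic center $c$. If $LH\sigma\le1$, there is one in which $J(\mu+v)\le J(\pi)-\Lambda K\sigma^2/60$ for every $v\in\mathbb R^m$.*

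*(iv) Let $\delta=0$, $L\sigma\le2$ and $m=\lfloor x\rfloor$. As $\gamma\to1$, there are MDPs satisfying (D) with $\mathbb E\,\mathrm{Err}(\mu_Z)\ge(\frac13-o(1))KH\sigma\sqrt{\ln x}$.*

The proof is in Appendix A.6. The table gives the worst-case errors for small $L$, up to absolute constants.

| Assumption | Unit | Center $\mu$ | Center $\mu_Z$ |
|---|---|---|---|
| (D), bounded advantage | $\Lambda\epsilon$ | $\delta+\sigma\sqrt m$ | $\delta+\sigma$ |
| (D), Lipschitz advantage | $\Lambda K$ | $(\delta+\sigma\sqrt m)^2$ | $(\delta+\sigma)^2$ |
| (V), bounded advantage | $\Lambda\epsilon$ | $\delta+\sigma\sqrt m$ | $\delta+\sigma\sqrt m$ |
| (V), Lipschitz advantage | $\Lambda K$ | $(\delta+\sigma\sqrt m)^2$ | $(\delta+\sigma)(\delta+\sigma\sqrt m)$ |

## 6 Conclusion

We determined the exact surrogate error around the mean of a Gaussian policy. We then showed that one random shift of the center makes this error dimension-free under the assumptions of Zimmer and Weng. With a Lipschitz advantage, the error is also of second order.

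These are worst-case guarantees relative to $\pi$. They do not say that $\mu_Z$ outperforms $\mu$ in a given MDP. Like the original theorem, they use exact advantages and exclude deterministic dynamics that depend on the action. Lifting these two restrictions is left for future work.

## References

- J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.
- I. Ibragimov, V. Sudakov, B. Tsirelson. Norms of Gaussian sample functions. Third Japan–USSR Symposium on Probability Theory, 1976.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Y. Li, J. Liu, J. Xu, et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.
- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
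- A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. ICML, 2024.
- H. Na, D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- T. Rückstieß, M. Felder, J. Schmidhuber. State-dependent exploration for policy gradient methods. ECML, 2008.
- E. Saleh, S. Ghaffari, T. Bretl, M. West. Truly deterministic policy optimization. NeurIPS, 2022.
- J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. ICML, 2015.
- F. Sehnke et al. Parameter-exploring policy gradients. *Neural Networks*, 2010.
- D. Silver et al. Deterministic policy gradient algorithms. ICML, 2014.
- M. Zimmer, P. Weng. Exploiting the sign of the advantage function to learn deterministic policies in continuous domains. IJCAI, 2019.

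## A Proofs

### A.1 Standard tools

We write $\langle\lambda,h\rangle=\int h\,d\lambda$. For a policy with state transition kernel $P'$, let $\Gamma'=(1-\gamma)\sum_t\gamma^tP'^t$. This is a Markov kernel, and $\rho'=T_0\Gamma'$. For two policies, the resolvent identity reads
$$\rho'-\rho''=\gamma H\,\rho'(P'-P'')\Gamma''.\tag{7}$$
Exchanging the two policies gives, as in Achiam et al. [2017],
$$\|\rho'-\rho''\|_1\le\gamma H\int\|P'(\cdot|s)-P''(\cdot|s)\|_1\,\rho''(ds).\tag{8}$$
Under (D), if both policies are deterministic and at distance at most $\delta$, (7) gives the inequality of measures
$$|\rho'-\rho''|\le\gamma LH\delta\;\nu\Gamma''.\tag{9}$$
These relations hold for every initial distribution. Below, $(P,\Gamma,\rho)$ belongs to $\pi$, $(P_z,\Gamma_z,\rho_z)$ to $\mu_z$, and $(\tilde P,\tilde\rho)$ to $\tilde\mu$.

For a locally Lipschitz, Gaussian-integrable function $F$, we use the inequalities of Poincaré [Ledoux, 2001] and Pisier [1986]:
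$$\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2,\qquad \mathbb E|F(Z)-\mathbb EF(Z)|\le c_0^{-1}\,\mathbb E\|\nabla F(Z)\|.$$
The next lemma is also classical. Its proof uses the Brownian representation of Ibragimov et al. [1976].

**Lemma A.1.** *If $f$ is $1$-Lipschitz and $\mathbb Ef(Z)=0$, then $\mathbb E\Psi(f(Z))\le\mathbb E\Psi(N)$ for every convex $\Psi\ge0$. In particular, $\mathbb P(f(Z)>t)\le e^{-t^2/2}$ for $t\ge0$.*

*Proof.* Let $W$ be a Brownian motion in $\mathbb R^m$ and $M_t=\mathbb E[f(W_1)\mid W_t]$. This martingale starts at $0$. By Itô's formula its integrand is an average of $\nabla f$, so its quadratic variation satisfies $[M]_1\le1$.

For real $\lambda$, the local martingale $\exp(i\lambda M_t+\lambda^2[M]_t/2)$ is bounded and hence has mean $1$. It follows that $M_1+\sqrt{1-[M]_1}\,N$, with $N$ independent of $W$, has characteristic function $e^{-\lambda^2/2}$. Jensen's inequality conditional on $W$ proves the first claim. The second is the Chernoff bound. ∎

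### A.2 Exact error at the mean

*Upper bound.* The variable $\|v-\sigma Z\|$ is stochastically nondecreasing in $\|v\|$. Indeed, we may rotate $v$ onto the first axis, and $\mathbb P(|t-\sigma N|\le r)$ is nonincreasing in $t\ge0$. Hence, if $\|\tilde\mu-\mu\|_{2,\infty}\le\delta$,
$$\tfrac12\|\tilde P(\cdot|s)-P(\cdot|s)\|_1\le\mathbb E\min\{1,\tfrac L2\|\tilde\mu(s)-\mu(s)-\sigma Z\|\}\le\eta.$$
The two chains can thus be coupled so that they agree up to time $t$ with probability at least $(1-\eta)^t$. Therefore
$$\|d^{\tilde\mu}_\gamma-d^\pi_\gamma\|_1\le2\sum_{t\ge0}\gamma^t\big(1-(1-\eta)^t\big)=\frac{2\gamma H^2\eta}{1+\gamma H\eta}.$$
Since $\mathbb EA^\pi(s,\mu_Z(s))=0$, we also have $|A^\pi(s,\tilde\mu(s))|\le\min\{\epsilon,Kw\}$. Multiplying the two bounds gives the claim.

*Attainment.* Split $[0,1]$ into halves $B_0$ and $B_1$, and start uniformly in $B_0$. From $B_1$, the next state is uniform in $B_1$. From $B_0$, it is uniform in $B_1$ with probability $\min\{1,L\|a-\delta e_1\|/2\}$, and uniform in $B_0$ otherwise. Condition (D) holds for Lebesgue measure.

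Take $\mu=0$ and $\tilde\mu=\delta e_1$. Let the reward be $h(\|a-\delta e_1\|)$ on $B_0$ and its negative on $B_1$, where $\mathbb Eh(X)=0$. Then $V^\pi=0$ and $A^\pi=R$. The policy $\tilde\mu$ never leaves $B_0$, while $\pi$ leaves it with probability $\eta$ at each step. Thus
$$\mathrm{Err}(\tilde\mu)=2h(0)\,\frac{\gamma H^2\eta}{1+\gamma H\eta}.$$
For the bound with $\epsilon$, take $h(r)=\epsilon\max\{1-r/r_0,-1\}$. The intermediate value theorem gives an $r_0>0$ with $\mathbb Eh(X)=0$. For the bound with $Kw$, take $h(r)=K(\mathbb E\min\{X,b\}-\min\{r,b\})$ and let $b\to\infty$. ∎

### A.3 Trust region around a shifted policy

Define
$$f_{s,s'}(z)=\frac{T(s'|s,\mu_z(s))-P(s'|s)}{L\sigma},\qquad g_s(z)=\frac{A^\pi(s,\mu_z(s))}{K\sigma}.$$
These functions are $1$-Lipschitz in $z$ and have Gaussian mean zero. In particular, their absolute values are at most $\|z\|+\mathbb E\|Z\|$.

*Part (a).* Set $\xi(z)=\iint|f_{s,s'}(z)|\,\nu(ds')\rho(ds)$. It is $1$-Lipschitz, and Lemma A.1 gives $\mathbb E\xi(Z)\le c_0$. We have
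$$|\tilde P(s'|s)-P(s'|s)|\le L\|\tilde\mu(s)-\mu_z(s)\|+L\sigma|f_{s,s'}(z)|.\tag{10}$$
Inserting (10) into (8), and using $|\mathrm{Err}(\tilde\mu)|\le\epsilon H\|\tilde\rho-\rho\|_1$, yields (3). Taking expectations gives (4). The tail bound is Lemma A.1 applied to $\xi-\mathbb E\xi(Z)$.

*Part (b).* We first introduce two envelopes that depend on $z$ but not on $\tilde\mu$:
$$Y(s,s')=\frac{\delta+\sigma|f_{s,s'}(z)|}{u},\qquad U(s)=\frac{\delta+\sigma|g_s(z)|}{u}.$$
If $\|\tilde\mu-\mu_z\|_{2,\infty}\le\delta$, then
$$|\tilde P(s'|s)-P(s'|s)|\le LuY(s,s'),\qquad|A^\pi(s,\tilde\mu(s))|\le KuU(s).$$

We next bound their moments. We have $u^2=\delta^2+2c_0\delta\sigma+\sigma^2$ and
$$\mathbb E(\delta+\sigma|N|)^4=\delta^4+4c_0\delta^3\sigma+6\delta^2\sigma^2+8c_0\delta\sigma^3+3\sigma^4\le3u^4.$$
By Cauchy–Schwarz, $(\delta+\sigma|N|)^2\le u^2(1+N^2)$. For $z=Z$ and fixed states, Lemma A.1 therefore gives
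$$\mathbb EY^2\le1,\quad\mathbb EY^4\le3,\quad\mathbb EU^2\le1,\quad\mathbb Ee^{U^2/4}\le e^{1/4}\sqrt2<2.\tag{11}$$

Now fix $z$ and a policy $\tilde\mu$ in the trust region. Let $q(s')=\int Y(s,s')\,\tilde\rho(ds)$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. By (7), $|\tilde\rho-\rho|\le x\,(q\nu)\Gamma$. For every bounded $h\ge0$, it follows that
$$\langle|\tilde\rho-\rho|,h\rangle\le x\,\|q\|_\nu\|\Gamma h\|_\nu.\tag{12}$$

The function $q$ depends on $\tilde\mu$, but (12) can be used to bound $q$ itself. Let $y(s)=\int Y(s,s')^2\nu(ds')$. Jensen's inequality and (12) give
$$\|q\|_\nu^2\le\langle\tilde\rho,y\rangle\le\langle\rho,y\rangle+x\|q\|_\nu\|\Gamma y\|_\nu.$$
Solving this quadratic inequality,
$$\|q\|_\nu\le Q:=\sqrt{\langle\rho,y\rangle}+x\|\Gamma y\|_\nu.$$
The quantity $Q$ does not depend on $\tilde\mu$. Since $\rho$, $\Gamma$ and $\nu$ do not depend on $z$, (11) and Jensen's inequality give $\mathbb E\langle\rho,y\rangle\le1$ and $\mathbb E\|\Gamma y\|_\nu^2\le3$. Hence $(\mathbb EQ^2)^{1/2}\le1+\sqrt3x$.

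Applying (12) to $U$, we obtain
$$\mathrm{Err}_\delta(\mu_z)\le KHu\,x\,Q\,\|\Gamma U\|_\nu.$$
As $\mathbb E\|\Gamma U\|_\nu^2\le1$, Cauchy–Schwarz gives the first term of the minimum in (5).

For the second term, let $\psi(t)=e^{t^2/8}$. By Jensen's inequality and (12),
$$\psi(\langle\tilde\rho,U\rangle)\le M:=\langle\rho,\psi(U)\rangle+xQ\|\Gamma\psi(U)\|_\nu.$$
Here $M\ge1$ does not depend on $\tilde\mu$. By (11),
$$\mathbb EM\le\sqrt2\,(1+x+\sqrt3x^2)\le(2+2x)^2.$$
We have $\mathrm{Err}_\delta(\mu_z)\le KHu\,(\langle\rho,U\rangle+\sqrt{8\ln M})$. Since $\sqrt{\ln t}$ is concave on $[1,\infty)$, the expectation is at most $KHu\,(1+4\sqrt{\ln(2+2x)})$.

Finally, the first term of the minimum is at most $4x$ when $x\le\sqrt3$. The second term is concave, positive at $0$, and smaller than $4x$ at $x=\sqrt3$. It is thus at most $4x$ when $x\ge\sqrt3$. Since $KHux=\Lambda Ku^2$ and $u\le\delta+\sigma$, (5) follows. ∎

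### A.4 Return of a shifted policy

The following covariance bound uses the rotation argument of Maurey and Pisier [Pisier, 1986].

**Lemma A.2.** *Let $(\lambda_z)_{z\in\mathbb R^m}$ be probability measures on $\mathcal S$ such that each map $z\mapsto\lambda_z(B)$ is Lipschitz. Suppose that every finite measurable partition $(B_j)$ satisfies $\sum_j\|\nabla\lambda_z(B_j)\|\le b$ for almost every $z$. If $h(s,z)$ is measurable, $1$-Lipschitz in $z$, and $\mathbb Eh(s,Z)=0$ for all $s$, then*
$$|\mathbb E\langle\lambda_Z,h(\cdot,Z)\rangle|\le b.$$

*Proof.* We may assume that $h$ is smooth in $z$. Otherwise we replace it by $\mathbb Eh(s,z\cos\alpha+Z\sin\alpha)$ and let $\alpha\to0$, using dominated convergence.

Let $Z'$ be an independent copy of $Z$, and set
$$X=Z\cos\theta+Z'\sin\theta,\qquad X'=-Z\sin\theta+Z'\cos\theta,\qquad\phi(\theta)=\mathbb E\langle\lambda_Z,h(\cdot,X)\rangle.$$
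We must bound $\phi(0)$, and $\phi(\theta)=0$ at a right angle. The vectors $X$ and $X'$ are independent standard Gaussians, and $Z=X\cos\theta-X'\sin\theta$. Therefore
$$\phi'(\theta)=\mathbb E\int\nabla h(s,X)\cdot M_X(ds),\qquad M_X(B)=\mathbb E[X'\lambda_Z(B)\mid X].$$
Gaussian integration by parts gives $M_X(B)=-\sin\theta\;\mathbb E[\nabla\lambda_Z(B)\mid X]$. Summing over partitions, the vector measure $M_X$ has total variation at most $b\sin\theta$. Hence $|\phi'(\theta)|\le b\sin\theta$, and integration from $0$ to a right angle concludes. ∎

*Proof of Theorem 4.3.* We apply the lemma to $\lambda_z=\rho_z$. By (8),
$$\|\rho_{z'}-\rho_z\|_1\le\gamma LH\sigma\|z'-z\|.$$

Under (D), (9) gives $\|\nabla\rho_z(B)\|\le\gamma LH\sigma\,(\nu\Gamma_z)(B)$. We may therefore take $b=\gamma LH\sigma$.

Under (V), $\sum_j|v\cdot\nabla\rho_z(B_j)|\le\gamma LH\sigma\|v\|$ for every vector $v$. Averaging over a standard Gaussian $v$ shows that we may take $b=\kappa_m\gamma LH\sigma$.

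By (1), $J(\mu_z)-J(\pi)=KH\sigma\,\langle\rho_z,g_\cdot(z)\rangle$. Lemma A.2 now gives (6). ∎

*Log-Lipschitz densities.* Suppose that $\log T(s'|s,\cdot)$ is $L$-Lipschitz. Then $T$ varies at rate at most $LT$ along every line in the action space, so (V) holds. Pisier's inequality gives
$$\mathbb E|T(s'|s,\mu_Z(s))-P(s'|s)|\le c_0^{-1}L\sigma P(s'|s).$$
Integrating over $s'$ and using (8) gives (4) with $1/c_0$ in place of $c_0$.

Moreover, $|P_{z'}-P_z|\le(e^{L\sigma\|z'-z\|}-1)P_z$. Inserting this into (7) and letting $z'\to z$, we get
$$\|\nabla\rho_z(B)\|\le\gamma LH\sigma\,(\rho_zP_z\Gamma_z)(B).$$
So $b=\gamma LH\sigma$ is admissible, and (6) holds with $\kappa=1$.

### A.5 Variation of the error inside the trust region

Let $\|\tilde\mu-\mu_z\|_{2,\infty}\le\delta$. Write $\tilde a(s)=A^\pi(s,\tilde\mu(s))$ and $a_z(s)=A^\pi(s,\mu_z(s))$. Then $|\tilde a-a_z|\le K\delta$, and
$$\mathrm{Err}(\tilde\mu)-\mathrm{Err}(\mu_z)=H\langle\tilde\rho-\rho_z,\tilde a\rangle+H\langle\rho_z-\rho,\tilde a-a_z\rangle.\tag{13}$$

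*Proof of Theorem 4.2.* Let $r(z)=\mathbb E\|z-Z\|$, so that $\mathbb Er(Z)^2\le2m$. We have $|a_z|\le K\sigma r(z)$. By (8),
$$H\|\rho_z-\rho\|_1\le\Lambda\sigma r(z),\qquad H\|\tilde\rho-\rho_z\|_1\le\Lambda\delta.$$
These two bounds also give the upper bound in the third row of the table. With (13), they imply
$$|\mathrm{Err}(\tilde\mu)-\mathrm{Err}(\mu_z)|\le\Lambda K\delta\,(\delta+2\sigma r(z)).\tag{14}$$

Apply (14) to $\tilde\mu=\mu_{z'}$ with radius $\sigma\|z'-z\|$. It shows that $F(z)=\mathrm{Err}(\mu_z)$ is locally Lipschitz, with $\|\nabla F(z)\|\le2\Lambda K\sigma^2r(z)$. Since $\mathbb E\,\mathrm{Sur}(\mu_Z)=0$, (1) and (6) give $|\mathbb EF(Z)|\le\kappa_m\Lambda K\sigma^2$. By Poincaré's inequality,
$$\mathbb E|F(Z)|\le\Lambda K\sigma^2(\kappa_m+2\sqrt{2m})\le5\Lambda K\sigma^2\sqrt m.$$
Adding the expectation of (14), which is at most $\Lambda K\delta(\delta+2\sqrt{2m}\,\sigma)$, proves the theorem. ∎

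*Proof of Theorem 4.4.* Take $\tilde\mu=\mu_z+\Delta$. By (9), the first term of (13) is at most
$$\Lambda K\delta\,\big(\delta+\sigma\langle\nu\Gamma_z,|g_\cdot(z)|\rangle\big)$$
in absolute value. The measure $\nu\Gamma_z$ is the normalized state distribution of $\mu_z$ started from $\nu$. Lemma A.2 thus applies to it with $b=\gamma LH\sigma$ and $h(s,z)=|g_s(z)|-\mathbb E|g_s(Z)|$. Together with Lemma A.1, this gives
$$\mathbb E\langle\nu\Gamma_Z,|g_\cdot(Z)|\rangle\le c_0+\gamma LH\sigma.$$
By (8) and (10), the second term of (13) is at most $\Lambda K\delta\sigma\xi(z)$ in absolute value. Hence
$$\mathbb E|\mathrm{Err}(\mu_Z+\Delta)-\mathrm{Err}(\mu_Z)|\le\Lambda K\delta\,(\delta+2c_0\sigma+\gamma LH\sigma^2).$$
We conclude by subtracting (1) for $\mu_Z$ from (1) for $\mu_Z+\Delta$ and using $\mathbb E\,\mathrm{Sur}(\mu_Z)=0$. ∎

### A.6 Lower bounds

All examples have $\mu=0$. Parts (i)–(iii) share one construction.

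Let $\omega$ be a symmetric probability measure on a subset $\Theta$ of the unit sphere of $\mathbb R^k$. Let $\varphi:\mathbb R^m\to\mathbb R^k$ be $1$-Lipschitz, with $\|\varphi\|\le b$ and $\mathbb E\varphi(\sigma Z)=0$. Choose $\ell>0$ with $\ell b\le1$.

The states are an initial state $0$ and the points of $\Theta$, which are absorbing. From $0$, the process jumps according to the measure $\ell(b+\theta\cdot\varphi(a))\,\omega(d\theta)$ and stays with the remaining probability $1-\ell b$. The reward is $0$ in state $0$, and satisfies $\mathbb ER(\theta,\sigma Z)=0$ on $\Theta$.

Then $V^\pi=0$ and $A^\pi=R$. Every policy spends discounted time $H_0=H/(1+\gamma H\ell b)$ in state $0$. Consequently,
$$\mathrm{Err}(\tilde\mu)=\gamma HH_0\ell\int\big(\theta\cdot\varphi(\tilde\mu(0))\big)\,R(\theta,\tilde\mu(\theta))\,\omega(d\theta).\tag{15}$$
When $\Theta$ is finite, (D) holds with $\ell=(1-p)L$ and $\nu=p\,\delta_0+(1-p)\omega$, where $\delta_0$ is the point mass at $0$ and $p\in(0,1)$.

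*Part (i) under (D).* Take $\Theta=\{\pm1\}$, and let $\varphi(a)$ be $a_1$ clipped to $[-b,b]$. Let $\tilde\mu=\sigma z+\delta\operatorname{sign}(z_1)e_1$ and $t=\min\{b,\delta+\sigma|z_1|\}$.

The integral in (15) equals $\epsilon t$ for $R=\epsilon\theta\operatorname{sign}(a_1)$, and $Kt^2$ for $R=K\theta\varphi(a)$. Take expectations, divide by $\Lambda$, and let $L\to0$, then $b\to\infty$ and $p\to0$. The limits are $\epsilon(\delta+c_0\sigma)$ and $Ku^2$, which match (4) and (5). The case $\delta=0$ matches (6), because $\mathbb EJ(\mu_Z)-J(\pi)=\mathbb E\,\mathrm{Err}(\mu_Z)$.

*Part (i) under (V), and part (ii).* Take $k=m$, let $\omega$ be uniform on the sphere, and let $\varphi$ be the projection onto the ball of radius $b$. Since $\int|\theta\cdot v|\,\omega(d\theta)=\|v\|/\kappa_m$, condition (V) holds with $\ell=\kappa_mL$.

Let $R=K\theta\cdot\varphi(a)$, and choose
$$\tilde\mu(0)=\sigma z+\delta z/\|z\|,\qquad\tilde\mu(\theta)=\sigma z+\delta\operatorname{sign}(\theta\cdot z)\,\theta.$$
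Let $L\to0$ and then $b\to\infty$. By (15) and dominated convergence, $\mathbb E\,\mathrm{Err}(\tilde\mu)/(\Lambda K)$ tends to
$$\mathbb E\Big[(\delta+\sigma\|Z\|)\Big(\delta+\frac{\kappa_m\sigma\|Z\|}m\Big)\Big]=\delta^2+\kappa_m\sigma^2+c_0\kappa_m\Big(1+\frac{\kappa_m}m\Big)\delta\sigma.$$
For $\delta=0$ this matches (6). In general it is at least $c_0(\delta+\sigma)(\delta+\sigma\sqrt m)$, because $\kappa_m\ge\sqrt m$.

With $R=\epsilon\operatorname{sign}(\theta\cdot a)$ and the constant policy $\tilde\mu=\sigma z+\delta z/\|z\|$, the ratio $\mathbb E\,\mathrm{Err}(\tilde\mu)/(\Lambda\epsilon)$ tends to $\delta+\sigma\mathbb E\|Z\|\ge c_0(\delta+\sigma\sqrt m)$. Both claims of (ii) follow since $c_0>3/4$.

*Part (iii).* Let $t=\delta+\sigma$, $b=2t$ and $p=1/2$. Let $\omega$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, and
$$\varphi(a)=t\,\big(\cos(a_1/t)-e^{-\sigma^2/(2t^2)},\ \sin(a_1/t)\big).$$
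Then $\ell=L/2$ and $H_0\ge H/2$. For every action,
$$\|\varphi(a)\|\ge t\,(1-e^{-\sigma^2/(2t^2)})\ge\frac{3\sigma^2}{8t}.$$
The images of $c(0)\pm\delta e_1$ are at distance $2t\sin(\delta/t)$, so one of them has norm at least $5\delta/6$. Either $\delta\ge t/4$ or $\sigma\ge3t/4$. In both cases, some action within $\delta$ of $c(0)$ has $\|\varphi\|\ge t/5$.

Let $R(\theta,a)$ be an odd function of $a_1$, bounded by $\epsilon$, that takes both values $\pm\epsilon$ on every interval of length $\delta$. A square wave of period $\delta$ will do. Within the trust region, we can give each reward $R(\theta,\tilde\mu(\theta))$ the sign of $\theta\cdot\varphi(\tilde\mu(0))$. The integral in (15) is then at least $\epsilon\|\varphi\|/2\ge\epsilon t/10$, which proves the first claim.

For the second claim, take $t=\sigma$ and $R=-K\theta\cdot\varphi(a)$. For a constant policy $v$, symmetry gives $\mathrm{Sur}(v)=0$. By (1) and (15),
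$$J(v)-J(\pi)\le-\frac{\Lambda K\|\varphi(v)\|^2}8\le-\frac{(1-e^{-1/2})^2}{8}\Lambda K\sigma^2\le-\frac{\Lambda K\sigma^2}{60}.$$

*Part (iv).* Here $x=\gamma LH\sigma$. Let $\tau=\sqrt{\ln m}$. The states are the initial state $0$ and absorbing states $1,\dots,m$, with $\nu(0)=1/2$ and $\nu(i)=1/(2m)$. From $0$, the process jumps to $i$ with probability
$$\frac L{2m}\min\{(a_i-\sigma\tau)_+,\sigma\},$$
and stays otherwise. Condition (D) holds. The reward is $0$ in state $0$. In state $i$, it is $K$ times $a_i$ clipped to $[-\sigma(\tau+1),\sigma(\tau+1)]$. Again $V^\pi=0$ and $A^\pi=R$, so $\mathbb E\,\mathrm{Err}(\mu_Z)=\mathbb EJ(\mu_Z)$.

Every absorbing state that $\mu_z$ can reach pays at least $K\sigma\tau$ per step. In particular, $J(\mu_z)\ge0$. If $\max_iz_i\ge\tau+1$, the probability $p_z$ of leaving $0$ satisfies $\gamma Hp_z\ge x/(2m)\ge1/2$. The discounted time spent outside $0$ is then
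$$H\,\frac{\gamma Hp_z}{1+\gamma Hp_z}\ge\frac H3.$$
Finally, $m\,\mathbb P(N\ge\tau+1)=m^{1/2-o(1)}\to\infty$, so the event $\max_iZ_i\ge\tau+1$ has probability $1-o(1)$. Therefore
$$\mathbb EJ(\mu_Z)\ge\big(\tfrac13-o(1)\big)KH\sigma\sqrt{\ln x}.\qquad∎$$
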